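# Shock waves and stochastic string stability in nonlinear predecessor-following platoons under packet losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a nonlinear platoon keeps its string stability under Poisson transmissions and Bernoulli packet losses, at a transmission rate independent of its length $N$. The answer depends on the curvature of the spacing policy.

First, consider any smooth homogeneous predecessor-following controller that holds the last received acceleration. Suppose that its linearisation uses this signal, stabilises each vehicle, and is string unstable without communication. Suppose also that the equilibrium gap has positive slope and non-zero curvature, and that losses are independent across links. Then there are arbitrarily small changes of the leader's speed that drive some vehicle of the infinite platoon out of a fixed neighbourhood of equilibrium, almost surely and at every transmission rate.

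Second, for a controller that tracks a nonlinear policy exactly under ideal communication, we find the order of the required rate, with common or independent losses. Let the policy have positive, bounded curvature and a slope bounded above and away from zero. If the leader's final speed is at least its initial speed, a rate independent of $N$ keeps all speeds bounded and all spacing errors small with high probability. Otherwise, a rate of order $\log N$ is necessary and sufficient. Constant time headway is the only policy in our class for which a rate independent of $N$ serves every manoeuvre. Nevertheless, all these tracking platoons, started at equilibrium, are $\mathcal L_2$ string stable in expectation at such a rate.

**Index Terms:** Vehicle platooning, stochastic string stability, nonlinear spacing policies, packet losses, shock waves.

## I. Introduction

Cooperative adaptive cruise control (CACC) allows short gaps by sending each vehicle's acceleration to its follower. Such controllers are often designed by emulation. One first obtains string stability [2], [3] with ideal links, and then transmits often enough to preserve it. This procedure scales only if "often enough" does not depend on the number of vehicles.

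Maass, Vargas, Peters and Yuz [1] studied this question with the stochastic network model of [4]. For a linear platoon with constant time headway, they give an explicit sufficient rate for $\mathcal L_2$ string stability in expectation. Their nonlinear result is conditional on gain bounds that are uniform in the platoon length, and these are not verified for a nonlinear platoon. Other results for linear platoons cover packet losses [5], additive channel noise [6] and, recently, random delays [7]. Nonlinear spacing policies and controllers have been studied with ideal links or with on-board sensing alone [8]–[11]. The simulations in [12] show that linear string stability tests can mislead for large disturbances. We are not aware of a result that determines the transmission rate needed by a nonlinear platoon.

The mechanism studied here is as follows. A speed change spreads out as it travels along a well-designed linear platoon. If the desired gap is a strictly convex function of speed, braking instead forms a front that does not spread. This is the shock wave of traffic flow theory [13], [14]. It is harmless with ideal links. With random losses, it keeps meeting new links, and eventually it meets an outage long enough to amplify it.

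The contributions are the following.

*(i)* For a general class of smooth controllers with independent losses, curvature of the equilibrium gap causes almost sure string instability at every rate, for arbitrarily small manoeuvres (Theorem 1).

*(ii)* For an exact tracking controller and policies satisfying Assumption 1, we prove $\mathcal L_2$ string stability in expectation from equilibrium, for inputs of any size and at a rate independent of $N$ (Theorem 2). This property therefore does not rule out the instability in *(i)*.

*(iii)* For the same controller and policies of positive curvature, we classify all manoeuvres. Keeping speeds bounded and spacing errors small requires a rate of order $\log N$ if the leader ends slower than it started, and a bounded rate otherwise (Theorems 3–5 and Corollary 1). With independent losses and a nearly constant, short headway, braking makes the speeds unbounded along the infinite platoon.

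The proofs draw on three classical ideas: the Legendre transform in Hopf's formula [15], relative entropy estimates around expansion waves [16], [17], and disturbance amplification in platoons without communication [18].

**Notation:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $\mathcal L_2[0,t]$ norm. Probability and expectation are written $\mathbb P$ and $\mathbf E$. The positive constants $c$ and $C$ may change from line to line. They never depend on the vehicle index, on $N$, on time, on the transmission rate, or on the realisation of the network. Unless stated otherwise, they may depend on all other data.

## II. Problem setting

### A. Platoon description

Vehicle $0$ is the leader and vehicles $i\ge1$ are followers. Information travels only backwards, so the platoon of length $N$ consists of the first $N$ followers of an infinite platoon. As in [1], [3], position, speed and acceleration obey

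$$\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau\dot a_i=u_i-a_i, \tag{1}$$

with $\tau>0$. The gap is $d_i=s_{i-1}-s_i$.

Let $x_i$ consist of $(d_i,v_i,a_i)$ and any controller states. Vehicle $i$ transmits a signal $y_i$, which is either $a_i$ or $u_i$. In the second case, $u_i$ must be one of the controller states. Follower $i$ measures $d_i$ and $v_{i-1}$ by radar, and holds the last value $\hat y_{i-1}$ received over link $i$. The closed loop has the form

$$\mathcal H:\qquad \dot x_i=f(x_i,v_{i-1},\hat y_{i-1}),\qquad i\ge1. \tag{2}$$

All followers start at an equilibrium $x^-$ with speed $v^-$ and with $\hat y_{i-1}(0)=0$. The network-induced error is $e_i=\hat y_{i-1}-y_{i-1}$.

Our global results concern a member of this class that tracks a spacing policy $r$. Its spacing error is $\xi_i=d_i-r(v_i)$.

**Assumption 1.** $r\in C^2(\mathbb R)$, $0<h_1\le r'\le h_2$, and $r''$ is bounded and integrable. □

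Every $C^2$ policy with positive slope on a compact range of speeds has such an extension. Take $y_i=a_i$, gains $k_p,k_d>0$, and

$$u_i=a_i+\frac{\tau}{r'(v_i)}\Big(k_p\xi_i+k_d\dot\xi_i+\hat a_{i-1}-a_i-r''(v_i)a_i^2\Big). \tag{3}$$

This is an input-output linearising controller of the kind used in [8], [19]. We call the resulting platoon $\mathcal H_r$. For affine $r$, its closed-loop equations are those of the CACC scheme of [1] with zero drive-line lag.

Put $\rho_i=r(v_i)$ and $z_i=\dot\rho_i=r'(v_i)a_i$. Then $\mathcal H_r$ satisfies

$$z_i=v_{i-1}-v_i-\dot\xi_i,\qquad \ddot\xi_i+k_d\dot\xi_i+k_p\xi_i=-e_i. \tag{4}$$

### B. Main objectives

With ideal links, (4) gives $\xi_i\equiv0$ and $r'(v_i)\dot v_i=v_{i-1}-v_i$. The policy is tracked exactly, and every speed remains in the range of the leader's speed. We want to know how fast the vehicles must transmit to keep the speeds bounded and the spacing errors small.

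**Definition 1.** A *manoeuvre* is a smooth deterministic profile $v_0$ that equals $v^-$ for $t\le0$ and a constant $v^+$ for $t\ge T_0$. It is *compressive* if $(v^+-v^-)\,r''(v)<0$ for some $v$ strictly between $v^-$ and $v^+$. □

When $r''>0$, a manoeuvre is compressive exactly when $v^+<v^-$.

### C. String stability notion

An *envelope* $\mathcal E$ is a closed neighbourhood of $x^-$. For $N\le\infty$, let

$$P_N(\mathcal E)=\mathbb P\{x_i(t)\in\mathcal E\text{ for every follower } i\le N\text{ and all }t\ge0\}.$$

Thus $P_\infty$ is the probability of a bound that is uniform over vehicles and time, as in the definition of string stability in [2]. For $\mathcal H_r$, we write $P_N(R,\varepsilon)$ when

$$\mathcal E=\{|v-v^-|\le R,\ |d-r(v)|\le\varepsilon\},\qquad R>0,\quad 0<\varepsilon\le\infty.$$

**Definition 2.** Emulation of $\mathcal H_r$ is *scalable* for a manoeuvre if there is an $R$ such that, for every $\varepsilon>0$, $P_\infty(R,\varepsilon)\to1$ as the transmission rate tends to infinity. □

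## III. Inter-vehicle wireless communication

### A. Transmission instants

Each link attempts transmissions at the points of a Poisson clock of rate $\lambda>0$. A successful attempt, called a *delivery*, resets $e_i$ to zero. Between deliveries, $\hat y_{i-1}$ is constant. Signals are taken right-continuous.

### B. Packet losses

An attempt succeeds with a fixed probability $\alpha\in(0,1)$, independently of the clocks and of attempts at other times.

**Assumption 2.** The network follows one of three models.

- **(N1)** All links share one clock, and they succeed or fail together.
- **(N2)** All links share one clock, and their outcomes are independent.
- **(N3)** Different links have independent clocks and outcomes. □

Model (N1) is the sampled-data protocol of [1]. We refer to (N2) and (N3) as *independent losses*. Let $(\mathcal F_t)$ be the usual filtration generated by the whole network. In all three models, the deliveries on each link form an $(\mathcal F_t)$-Poisson process of rate $\mu=\alpha\lambda$.

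## IV. String stability: General nonlinear platoons

### A. A kinematic obstruction

The first result involves no controller and no network. It says that an infinite platoon cannot settle after a compressive manoeuvre.

**Lemma 1.** Let $r$ satisfy Assumption 1 and let the manoeuvre be compressive. Let $s_1,s_2,\dots$ be any $C^1$ trajectories such that $d_i(0)=r(v^-)$, and $d_i(t)\to r(v^-)$ as $i\to\infty$, uniformly on bounded time intervals. Define

$$Q(t)=\sup_{i\ge1}\big(|d_i-r(v_i)|+|v_{i-1}-v_i|\big).$$

Then $\int_0^tQ\ge ct-C$ for all $t\ge 0$, where $c$ and $C$ depend only on $r$ and the manoeuvre.

**Proof:** See Appendix A. ■

### B. Almost sure string instability

**Assumption 3.** The map $f$ is $C^2$, $f(x^-,v^-,0)=0$, and the linearisation of (2) at this point has the following properties.

1. The matrix $\partial f/\partial x$ is Hurwitz.
2. The transfer function $\Gamma$ from $v_{i-1}$ to $v_i$, with $\hat y_{i-1}$ fixed, satisfies $\|\Gamma\|_{\mathcal H_\infty}>1$.
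3. The transfer function $\Phi$ from $\hat y_{i-1}$ to $v_i$ is not identically zero. □

In words, each vehicle is stable, radar alone does not give string stability, and the received signal is used. By the implicit function theorem, there are equilibria $x_{\rm eq}(v)$ for $v$ near $v^-$. We denote their gap by $r(v)$, and use this function in Definition 1.

**Theorem 1.** Consider $\mathcal H$ under Assumption 3 with independent losses, and suppose $r'(v^-)>0$. There is an $R>0$, depending only on $f$ and the equilibrium, with the following property. Let $\mathcal E=\{|x-x^-|\le R\}$. For every compressive manoeuvre with $|v_0-v^-|\le R$ and $|y_0|\le R$,

$$P_N(\mathcal E)\le C\exp\!\big(-cN\min\{1,\lambda\}^Ce^{-C\lambda}\big)\quad\text{for all }N\text{ and }\lambda. \tag{5}$$

In particular, $P_\infty(\mathcal E)=0$ at every transmission rate.

**Proof:** See Appendices B and C. ■

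If $r''(v^-)\ne0$, there are compressive manoeuvres of arbitrarily small size, while $R$ stays fixed.

## V. Transmission rate conditions

We now consider $\mathcal H_r$ under Assumptions 1 and 2, with no restriction on the size of the input. The first result gives the $\mathcal L_2$ property of [1] for a platoon started at equilibrium, with the supremum over vehicles inside the expectation.

**Theorem 2.** There are $\mu_*$ and $C$, depending only on $r,k_p,k_d,\tau$, with the following property. Let the leader start with speed $v^-$ and zero acceleration, and let $u_0$ be deterministic and locally square integrable. If $\alpha\lambda\ge\mu_*$, then for all $t\ge0$,

$$\mathbf E\Big\{\sup_{i\ge1}\|x_i-x^-\|^2\Big\}\le C\,\|(v_0-v^-,u_0)\|^2 .$$

**Proof:** See Appendix D. ■

After a permanent speed change, the right-hand side grows with $t$. The next three theorems describe what happens then.

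**Theorem 3.** Suppose that the manoeuvre satisfies $(v^+-v^-)\,r''(v)\ge0$ for all $v$. If $\alpha\lambda\ge\mu_*$, then $\sup_{i,t}|x_i(t)|<\infty$ almost surely. Moreover, there are $R_0$ and $C$ such that, for all $\varepsilon>0$ and $\alpha\lambda\ge\mu_*$,

$$P_\infty(R_0,\varepsilon)\ge1-\frac{C(1+\varepsilon^{-2})}{\alpha\lambda}.$$

**Proof:** See Appendix D. ■

**Theorem 4.** Suppose that the manoeuvre is compressive.

*(a)* For every $R>0$ there is an $\varepsilon_0>0$, independent of $\lambda$, such that $P_N(R,\varepsilon_0)$ satisfies (5).

*(b)* Let $h\ge0$ satisfy $k_ph^2<2$. There is a $\delta_h>0$, depending only on $h,k_p,k_d$, such that the following holds with independent losses. If $|r'-h|\le\delta_h$ on $[v^--R,v^-+R]$, then $P_N(R,\infty)$ satisfies (5). If $|r'-h|\le\delta_h$ on all of $\mathbb R$, then at every rate

$$\sup_{i\ge1}\ \sup_{t\ge0}|v_i(t)|=\infty\quad\text{almost surely}.$$

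**Proof:** See Appendices B and E. ■

**Theorem 5.** Suppose that $r$ is convex and the manoeuvre is compressive. There is an $R_0$ such that, for every $\varepsilon>0$, there are $c$ and $C$ with

$$P_N(R_0,\varepsilon)\ge1-CN^2e^{-c\alpha\lambda}\quad\text{for all }N\text{ and }\lambda.$$

**Proof:** See Appendix F. ■

**Corollary 1.** The following statements hold in each of the models (N1)–(N3).

*(i)* If $r''>0$, emulation is scalable for a manoeuvre if and only if $v^+\ge v^-$.

*(ii)* Let $r''>0$ and $v^+<v^-$. Fix a sufficiently large $R$ and then a sufficiently small $\varepsilon$. There are $c_1,c_2>0$ such that, as $N\to\infty$,

$$P_N(R,\varepsilon)\to0\ \text{ if }1\le\lambda\le c_1\log N,\qquad P_N(R,\varepsilon)\to1\ \text{ if }\lambda\ge c_2\log N.$$

*(iii)* Emulation is scalable for every manoeuvre, from every initial speed, if and only if $r$ is affine, that is, a constant time-headway policy.

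**Proof:** Part *(i)* follows from Theorems 3 and 4*(a)*, and part *(ii)* from Theorems 4*(a)* and 5. If $r$ is affine, Theorem 3 covers every manoeuvre. Otherwise $r''$ is non-zero somewhere, so a compressive manoeuvre exists and Theorem 4*(a)* applies. ■

**Remark 1.** The growth of the rate is caused by rare long outages. Appendix F shows that, under the hypotheses of Theorem 5, the infinite platoon stays in the envelope if all intervals without a delivery are shorter than a constant independent of $N$. □

## VI. Examples

### A. The standard CACC scheme with a curved policy

Take the controller of [1], [3],

$$h\dot u_i=-u_i+k_p\xi_i+k_d\dot\xi_i+\hat u_{i-1},$$

with $k_d>k_p\tau$. Let $\xi_i=d_i-r(v_i)$ for a smooth policy with $r'(v^-)=h>0$. The linearised vehicle has the Hurwitz characteristic polynomial

$$D(s)=(1+hs)(\tau s^3+s^2+k_ds+k_p),$$

and $\Gamma=(k_ds+k_p)/D$, $\Phi=s/D$. For every $\tau\ge0$,

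$$|\Gamma(j\omega)|^{-2}=1+(h^2-2/k_p)\,\omega^2+O(\omega^4). \tag{6}$$

Assumption 3 therefore holds if $k_ph^2<2$. The values $h=1.8$, $k_p=0.2$, $k_d=0.7$, $\tau=0.1$ simulated in [1] give $k_ph^2=0.648$. With independent losses, Theorem 1 applies to this design for any non-zero $r''(v^-)$, although the linearisation does not involve that number.

### B. Failure of linearisation

Consider $\mathcal H_r$ with independent losses and

$$r(v)=r_0+hv+\delta\sqrt{1+v^2},\qquad k_ph^2<2,\qquad 0<\delta<\min\{h,\delta_h\}.$$

At all sufficiently high rates, this platoon is $\mathcal L_2$ string stable in expectation by Theorem 2. Its linearisation is $\mathcal H_r$ with an affine policy, and so stays almost surely bounded after every manoeuvre by Theorem 3. The nonlinear platoon also stays bounded when $v^+\ge v^-$. When $v^+<v^-$, however small the difference, its speeds are almost surely unbounded by Theorem 4*(b)*.

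## VII. Conclusion

For the tracking platoons studied here, the curvature of the spacing policy decides whether emulation scales. With positive curvature, braking raises the required transmission rate from a constant to order $\log N$. Neither linearisation nor $\mathcal L_2$ string stability in expectation detects this.

The constants have not been optimised, so the results do not say at what length the effect becomes visible in practice. The global statements use a model without actuator or speed limits. Whether Theorems 1 and 4*(b)* extend to the common losses of (N1) remains open.

## Appendix

Throughout, $V=r^{-1}$, $g=V'$ and $r^\pm=r(v^\pm)$. Under Assumption 1, $1/h_2\le g\le1/h_1$, and $g'$ is bounded and integrable. Changing the sign of all signals replaces $r(v)$ by $-r(-v)$ and exchanges braking with acceleration. We use this symmetry to fix the sign of $v^+-v^-$.

### A. Proof of Lemma 1

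We may assume $v^+<v^-$. Then $V$ is strictly concave on some subinterval of $(r^+,r^-)$. Choose $p_1<p_2$ there, with midpoint $p_0$, so that

$$\kappa_0:=2V(p_0)-V(p_1)-V(p_2)>0.$$

For $p\in(r^+,r^-)$, define

$$M(t,p)=\max_{i\ge0}\,\big(s_i(t)+ip\big).$$

Since $d_i\to r^->p$, only finitely many indices matter on a bounded time interval. Hence $M$ is locally Lipschitz in $t$. It is convex in $p$, and $M(0,p)=s_0(0)$.

For almost every $t$, $\partial_tM=v_n(t)$, where $n$ is any maximising index. Maximality gives $d_{n+1}\ge p$, so

$$v_n\ge v_{n+1}-Q\ge V(p)-CQ.$$

If $n\ge1$, it also gives $d_n\le p$, so $v_n\le V(p)+CQ$. If $n=0$ and $t\ge T_0$, then $v_n=v^+<V(p)$. Therefore

$$|\partial_tM(t,p)-V(p)|\le CQ(t)+C\,\mathbf 1_{\{t<T_0\}}.$$

Integrating and using convexity in $p$, we obtain

$$0\le M(t,p_1)+M(t,p_2)-2M(t,p_0)\le-\kappa_0t+C+C\int_0^tQ.\qquad ■$$

### B. An exit lemma

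Fix an envelope $\mathcal E$. Let $\sigma$ be the infimum of the times at which some follower of the infinite platoon is outside $\mathcal E$. Put

$$e^*(t)=\sup_{i\ge1}|e_i(t)|,\qquad H(t)=\max\Big\{e^*(t),\ \sup_{i\ge1}|y_i(t)|\Big\}.$$

Consider the following properties, each required for every delivery pattern.

- **(P1)** $|x_i(t)-x^-|\le C2^{-i}e^{Ct}$ for all $i\ge1$ and $t\ge0$.
- **(P2)** There is a $B$ that bounds $|y_i|$, $|\dot y_i|$ and $|e_{i+1}|$ on $[0,\sigma)$ for all $i\ge0$. It also bounds the modulus of the integral of $y_i$ over any subinterval of $[0,\sigma)$.
- **(P3)** There is a $\delta>0$ such that $\int_0^tH\ge2\delta t-C$ for $t<\sigma$.

Set $m_0=\delta/5$ and $\eta=m_0/(2B)$. We also need one of two further properties.

- **(P4)** No $e_j$ keeps a constant sign, with $|e_j|\ge m_0/2$, on an interval of length $\eta$ contained in $[0,\sigma)$.
- **(P5)** There are $K$ and $T$ with the following property. Take two solutions that coincide before a time $t_1$, coincide in vehicles $0,\dots,j-1$, and both have $\sigma>t_1+T$. Suppose that on $[t_1,t_1+T]$ their held values differ by a constant $X\ne0$ on link $j$ and agree on links $j+1,\dots,j+K$. Then their signals $y_{j+K}$ differ by more than $8|X|$ at some time in this interval.

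**Lemma 2.** Assume (P1)–(P3). Then (5) holds if (P4) holds, or if (P5) holds and the losses are independent.

**Proof:** By (P1), $e^*$ and $H$ are right-continuous, and the suprema are attained when positive. We claim that there are a constant $L$ and a number $\pi\ge c\min\{1,\lambda\}^Ce^{-C\lambda}$ such that every stopping time $\vartheta$ satisfies

$$\mathbb P\{\sigma\le\vartheta+L\mid\mathcal F_\vartheta\}\ge\pi\quad\text{on }\{\vartheta<\sigma,\ H(\vartheta)\ge\delta\}. \tag{7}$$

In Steps 1–3, probabilities are conditional on the past of the current stopping time, and we use the strong Markov property of the network.

*Step 1: creating a network error.* Let $\vartheta_0=\inf\{t\ge\vartheta:e^*(t)>m_0\}$ and $L_0=2B/\delta+1$. If $e^*(\vartheta)\ge\delta$, then $\vartheta_0=\vartheta$. Otherwise, choose $j$ with $|y_j(\vartheta)|\ge\delta$.

With probability $e^{-\mu L_0}$, link $j+1$ has no delivery in $(\vartheta,\vartheta+L_0]$. If also $\sigma>\vartheta+L_0$, the integral bound in (P2) forces $|y_j|$ to fall to $\delta/2$ in this interval. Then $e_{j+1}$ changes by at least $\delta/2$, so its modulus reaches $\delta/4>m_0$. In all cases, $\min\{\sigma,\vartheta_0\}\le\vartheta+L_0$ with probability at least $e^{-\mu L_0}$.

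*Step 2: the case (P4).* If $\vartheta_0<\sigma$, choose $j$ with $|e_j(\vartheta_0)|\ge m_0$. With probability $e^{-\mu\eta}$, link $j$ has no delivery in $(\vartheta_0,\vartheta_0+\eta]$. Since $|\dot y_{j-1}|\le B$ before $\sigma$, property (P4) then forces $\sigma\le\vartheta_0+\eta$. This proves (7).

*Step 3: the case (P5).* Let $\vartheta'$ be a stopping time, and work on the event that $\vartheta'<\sigma$ and $e^*(\vartheta')\ge m$, where $m\ge m_0$. Choose $j$ with $|e_j(\vartheta')|\ge m$. Put $L_1=\eta+T$ and $I=(\vartheta',\vartheta'+L_1]$. Let $F$ be the event that

- link $j$ makes exactly one attempt in $I$, at a time $t_1\le\vartheta'+\eta$, and
- links $j+1,\dots,j+K+1$ have no delivery in $I$.

In both (N2) and (N3), $F$ has probability at least $\lambda\eta(1-\alpha)^{K+1}e^{-(K+2)\lambda L_1}$. The outcome of the attempt on link $j$ is independent of the past, of all clocks and of all other outcomes. Fix those data in $F$, and compare the two solutions given by success and failure of this attempt.

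In at least one of them, either $\sigma\le\vartheta'+L_1$ or $e^*>2m$ somewhere in $I$. To see this, suppose that both have $\sigma>\vartheta'+L_1$. Their held values on link $j$ differ by an amount $X$ with

$$|X|=|e_j(t_1^-)|\ge m-B\eta\ge m/2.$$

By (P5), their signals $y_{j+K}$ differ by more than $4m$ at some time in $I$. Their held values on link $j+K+1$ agree. Hence $|e_{j+K+1}|>2m$ in one of the two solutions.

So within time $L_1$, either the platoon exits or $e^*$ exceeds $2m$, with probability at least

$$\pi_1=\min\{\alpha,1-\alpha\}\,\lambda\eta(1-\alpha)^{K+1}e^{-(K+2)\lambda L_1}.$$

Choose $n\ge1$ with $2^nm_0>B$. Apply this estimate at $\vartheta_0$, and then at the successive first times at which $e^*$ exceeds $2m_0,4m_0,\dots$. By (P2), the level $2^nm_0$ cannot be reached before $\sigma$. This proves (7) with $L=L_0+nL_1$ and $\pi=e^{-\mu L_0}\pi_1^n$.

*Step 4: repeated trials.* Define

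$$\vartheta^1=\inf\{t\ge0:H(t)>\delta\},\qquad \vartheta^{k+1}=\inf\{t\ge\vartheta^k+L:H(t)>\delta\}.$$

By (7), $\mathbb P\{\vartheta^k<\sigma\}\le(1-\pi)^{k-1}$.

On $\{\sigma>t\}$, properties (P2) and (P3) show that $\{H>\delta\}\cap[0,t]$ has measure at least $(\delta t-C)/B$. This set is covered by the intervals $[\vartheta^k,\vartheta^k+L]$. Hence at least $ct-C$ of the times $\vartheta^k$ are at most $t$, and

$$\mathbb P\{\sigma>t\}\le Ce^{-c\pi t}.$$

By (P1), followers with $i>N$ stay in $\mathcal E$ up to a time $cN-C$. After adjusting $C$, we get $P_N(\mathcal E)\le\mathbb P\{\sigma>cN-C\}$, which gives (5). ■

### C. Proof of Theorem 1

We verify (P1)–(P3) and (P5) for small $R$. Changing the controller outside a fixed neighbourhood of the equilibrium does not affect $P_N(\mathcal E)$. We may therefore assume that $f$ is globally Lipschitz. We also extend $r$ from a neighbourhood of $v^-$ so that Assumption 1 holds.

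*(P1).* Let $X_i(t)=\sup_{[0,t]}|x_i-x^-|$ and $X_0(t)=\sup_{[0,t]}|(v_0-v^-,y_0)|$. A held value is a past value of $y_{i-1}$, so

$$X_i(t)\le C_1\int_0^t(X_i+X_{i-1}). \tag{8}$$

The numbers $Y_i=\sup_{t'\le t}e^{-3C_1t'}X_i(t')$ thus satisfy $Y_i\le(Y_i+Y_{i-1})/3$. Hence $Y_i\le Y_{i-1}/2$, which gives (P1).

*(P2).* Before $\sigma$, all arguments of $f$ are bounded, so $y_i$, $\dot y_i$ and $e_{i+1}$ are bounded. Also, $y_i$ is the derivative of the bounded signal $v_i$ or $v_i+\tau a_i$.

*(P3).* Before $\sigma$, the deviation $\tilde x_i=x_i-x_{\rm eq}(v_{i-1})$ satisfies

$$\dot{\tilde x}_i=A_i(t)\tilde x_i+O\big(|\hat y_{i-1}|+|a_{i-1}|\big),\qquad \tilde x_i(0)=0,$$

where $A_i(t)$ is within $O(R)$ of the Hurwitz matrix in Assumption 3. For small $R$, a quadratic Lyapunov function gives

$$|\tilde x_i(t)|\le C\int_0^te^{-c(t-t')}\big(|\hat y_{i-1}|+|a_{i-1}|\big)\,dt'.$$

Now $Q\le C\sup_i|\tilde x_i|$ and $|\hat y_{i-1}|\le|y_{i-1}|+|e_i|$. Moreover, $a_{i-1}$ is either $y_{i-1}$ or its image under the stable filter $1/(1+\tau s)$. Since $y_0$ has compact support, it follows that $\int_0^tQ\le C+C\int_0^tH$ for $t<\sigma$. Lemma 1, which applies by (P1), now gives (P3).

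*(P5).* Shift $t_1$ to $0$ and divide the difference of the two solutions by $X$. The result solves a linear cascade with zero initial state and a unit step in the held input of vehicle $j$. Its coefficients are averages of Jacobians of $f$, so they are within $O(R)$ of their equilibrium values.

With the equilibrium coefficients, the response in $y_{j+k}$ has Laplace transform $\Gamma^k\Phi$ if $y=a$, and $(1+\tau s)\Gamma^k\Phi$ if $y=u$. By Assumption 3, there is an $s_*$ with $\operatorname{Re}s_*>0$, $|\Gamma(s_*)|>1$ and $\Phi(s_*)\ne0$. If all these responses were bounded by $9$, their transforms at $s_*$ would be bounded by $9/\operatorname{Re}s_*$. This is false for large $k$.

Hence, for some $K$ and $T$, the response in $y_{j+K}$ exceeds $9$ in modulus at time $T$. By Gronwall's inequality for these $K+1$ vehicles on $[0,T]$, the true response exceeds $8$ in modulus when $R$ is small.

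All restrictions on $R$ depend only on $f$ and the equilibrium. Lemma 2 completes the proof. ■

### D. Proof of Theorems 2 and 3

We first record some facts about $\mathcal H_r$. The second equation in (4) is linear and stable. The first is globally Lipschitz in $\rho_i$, because $v_i=V(\rho_i)$. Solutions therefore exist for all times. For some $\nu>0$,

$$|\xi_i(t)|+|\dot\xi_i(t)|\le C\int_0^te^{-\nu(t-t')}|e_i(t')|\,dt'. \tag{9}$$

In particular, $\|\xi_i\|$, $\|\dot\xi_i\|$, $\|\ddot\xi_i\|$ and $\sup_{[0,t]}|\xi_i|$ are at most $C\|e_i\|$. We also have

$$a_i=g(\rho_i)z_i,\qquad \dot z_i=a_{i-1}-a_i-\ddot\xi_i,\qquad \dot a_i=g(\rho_i)\dot z_i+g'(\rho_i)z_i^2. \tag{10}$$

Inequality (8) holds with $X_i=\sup_{[0,t]}(|v_i-v^-|+|z_i|+|\xi_i|+|\dot\xi_i|)$ and $X_0=\sup_{[0,t]}|z_0|$. Thus (P1) holds for every manoeuvre. For general inputs, the same argument gives deterministic bounds on finite horizons, so the expectations below are finite.

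*Step 1: a reference platoon.* Bars denote a solution with ideal links, so $\bar z_i=\bar v_{i-1}-\bar v_i$ for $i\ge1$. For Theorem 2, and for Theorem 3 with $v^+=v^-$, take $\bar v_i\equiv v^-$.

In the remaining case, symmetry lets us assume that $v^+>v^-$ and that $r$ is convex, so $g'\le0$. Let $\bar v_0$ be a non-decreasing manoeuvre from $v^-$ to $v^+$, slow enough that $\bar z_0\le1$. We claim that

$$0\le\bar z_i\le1,\qquad \sup_t\sum_{i\ge1}b_i<\infty,\quad\text{where }b_i=\|\dot{\bar z}_i\|^2+\|\bar z_i^{\,2}\|^2. \tag{11}$$

Since $\dot{\bar z}_i=g(\bar\rho_{i-1})\bar z_{i-1}-g(\bar\rho_i)\bar z_i$, induction gives $\bar z_i\ge0$. Hence $v^-\le\bar v_i\le\bar v_{i-1}\le v^+$ and $g(\bar\rho_{i-1})\le g(\bar\rho_i)$. A second induction gives $\dot{\bar z}_i\le g(\bar\rho_i)(1-\bar z_i)$, so $\bar z_i\le1$.

Next, $\bar a_{i-1}=\bar a_i+\dot{\bar z}_i$, and

$$2\int_0^t\bar a_i\dot{\bar z}_i=g(\bar\rho_i(t))\bar z_i(t)^2-\int_0^tg'(\bar\rho_i)\bar z_i^3\ge0.$$

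Telescoping gives $\sum_{i\ge1}\|\dot{\bar z}_i\|^2\le\|\bar a_0\|^2$. Finally, integration by parts gives

$$\int_0^t\bar z_i^4=3\int_0^t\big(\bar\rho_i(t)-\bar\rho_i\big)\bar z_i^2\,\dot{\bar z}_i,$$

so $\|\bar z_i^{\,2}\|\le3(r^+-r^-)\|\dot{\bar z}_i\|$. This proves (11).

In Steps 2–4, constants depend only on $r,k_p,k_d$. Put

$$w_i=v_i-\bar v_i,\quad \zeta_i=z_i-\bar z_i,\quad D_i=\|\zeta_i\|^2+\|\dot\zeta_i\|^2,\quad S_N=\sum_{i=1}^N\|e_i\|^2,$$

$$J=\|w_0\|^2+\|\dot w_0\|^2+\|\dot a_0\|^2+\sum_{i\ge1}b_i.$$

*Step 2: a pathwise energy estimate.* Define

$$W_i=\int_{\bar\rho_i}^{\rho_i}\big(V(p)-V(\bar\rho_i)\big)\,dp,\qquad \Pi_i=\bar z_i\big[V(\bar\rho_i)+g(\bar\rho_i)(\rho_i-\bar\rho_i)-V(\rho_i)\big].$$

Then $W_i\ge h_1w_i^2/2$ and $\dot W_i=w_i\zeta_i-\Pi_i$. Either $\bar z_i\equiv0$, or $V$ is concave with a Lipschitz derivative. In both cases,

$$\Pi_i\ge c\,\bar z_i\big(g(\rho_i)-g(\bar\rho_i)\big)^2.$$

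Since $\dot w_i=g(\rho_i)\zeta_i+(g(\rho_i)-g(\bar\rho_i))\bar z_i$ and $0\le\bar z_i\le1$, we obtain

$$\dot w_i^2\le C(\zeta_i^2+\Pi_i). \tag{12}$$

By (4), $w_{i-1}=w_i+\zeta_i+\dot\xi_i$. Squaring and integrating by parts gives

$$\|w_{i-1}\|^2=\|w_i\|^2+\|\zeta_i+\dot\xi_i\|^2+2\int_0^t\Pi_i+2W_i(t)+2w_i(t)\xi_i(t)-2\int_0^t\dot w_i\xi_i.$$

Here $2W_i+2w_i\xi_i\ge-\xi_i^2/h_1$, and $\|\zeta_i+\dot\xi_i\|^2\ge\frac12\|\zeta_i\|^2-\|\dot\xi_i\|^2$. Bound the last integral by Young's inequality and (12). Using (9), we get

$$\|w_i\|^2+\tfrac14\Big(\|\zeta_i\|^2+\int_0^t\Pi_i\Big)\le\|w_{i-1}\|^2+C\|e_i\|^2.$$

Sum over $i$, and use (12) and $\dot\zeta_i=\dot w_{i-1}-\dot w_i-\ddot\xi_i$. This gives

$$\max_{i\le N}\|w_i\|^2+\sum_{i=1}^N\big(\|\dot w_i\|^2+D_i\big)\le C(J+S_N). \tag{13}$$

*Step 3: the sampling error.* Fix a link. Let $Y\ge0$ be adapted, absolutely continuous between deliveries, and zero at time $0$ and at every delivery. The sum of its left limits at the deliveries in $[0,t]$ is at most $\int_0^t\dot Y$. The compensation formula for Poisson processes [20] states that this sum has expectation $\mu\,\mathbf E\int_0^tY$. Hence

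$$\mu\,\mathbf E\int_0^tY\le\mathbf E\int_0^t\dot Y. \tag{14}$$

For an adapted, absolutely continuous signal $\varphi$, let $\hat\varphi$ be its value at the last delivery, or at time $0$ if there has been none. Taking $Y=(\hat\varphi-\varphi)^2$ and applying the Cauchy–Schwarz inequality gives

$$\mathbf E\|\hat\varphi-\varphi\|^2\le4\mu^{-2}\,\mathbf E\|\dot\varphi\|^2. \tag{15}$$

Now consider link $i+1$ with $i\ge1$. Drop the index $i$ and put $\gamma=g(\rho)$. Since $a=\gamma\bar z+\gamma\zeta$,

$$e_{i+1}=\big(\widehat{\gamma\bar z}-\gamma\bar z\big)+\hat\gamma\,(\hat\zeta-\zeta)+(\hat\gamma-\gamma)\,\zeta.$$

The derivative of $\gamma\bar z$ is $\gamma\dot{\bar z}+g'(\rho)(\bar z+\zeta)\bar z$. By (15), the first two terms have expected squared norm at most $C\mu^{-2}(b_i+\mathbf ED_i)$.

For the third term, take $Y=\zeta^2|\hat\gamma-\gamma|$. Since $|z|\le z\operatorname{sign}\zeta+2$,

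$$\dot Y\le C|\zeta\dot\zeta|+C\zeta^2+\zeta|\zeta|\,|g'(\rho)|\,z.$$

Let $G$ be a primitive of $|g'|$. It is bounded because $g'$ is integrable. As $z=\dot\rho$ and $\zeta(0)=0$,

$$\int_0^t\zeta|\zeta|\,|g'(\rho)|\,z=2\int_0^t|\zeta|\dot\zeta\,\big(G(\rho(t))-G(\rho)\big)\le CD_i.$$

Thus (14) gives $\mathbf E\int_0^tY\le C\mu^{-1}\mathbf ED_i$. Also $(\hat\gamma-\gamma)^2\zeta^2\le Y/h_1$. For $\mu\ge1$, we conclude that

$$\mathbf E\|e_{i+1}\|^2\le C\mu^{-1}(b_i+\mathbf ED_i). \tag{16}$$

*Step 4: closing the loop.* For link $1$, (15) gives $\mathbf E\|e_1\|^2\le4\mu^{-2}\|\dot a_0\|^2$. Adding (16) over $i$ and using (13), we find

$$\mathbf ES_N\le C_2\mu^{-1}(J+\mathbf ES_N).$$

Set $\mu_*=\max\{1,2C_2\}$. For $\mu\ge\mu_*$, monotone convergence gives

$$\mathbf ES_\infty\le2C_2J/\mu. \tag{17}$$

For Theorem 2, $b_i=0$, and (1) gives $\|a_0\|^2+\tau^2\|\dot a_0\|^2\le\|u_0\|^2$. So $J\le C\|(v_0-v^-,u_0)\|^2$. Since $|x_i-x^-|\le C(|\xi_i|+|w_i|+|\dot w_i|)$, the theorem follows from (9), (13) and (17).

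For Theorem 3, let $t\to\infty$. Then $J$ stays finite, by (11) and because $w_0$ has compact support. By (9) and (13),

$$\sup_t|w_i|^2\le2\|w_i\|\,\|\dot w_i\|\le C(J+S_\infty),\qquad \sup_t|\xi_i|^2+\sup_t|\dot\xi_i|^2\le CS_\infty.$$

As $S_\infty<\infty$ almost surely, these bounds and (4) show that the states are uniformly bounded. On the event $\{S_\infty\le\min(1,\varepsilon^2/C)\}$, all followers stay in the envelope with $R_0=|v^+-v^-|+\sqrt{C(J+1)}$. Markov's inequality and (17) finish the proof. ■

### E. Proof of Theorem 4

We apply Lemma 2 with $y_i=a_i$. Property (P1) was shown in Appendix D.

For (P2), fix $t<\sigma$ and let $A_i=\sup_{[0,t]}|a_i|$. Then $|e_i|\le2A_{i-1}$, so (9) and (10) give $|\dot z_i|\le C(A_{i-1}+A_i)$. Extend the signals to negative times by their equilibrium values. Landau's inequality on a half-line states that $\sup|\dot\varphi|^2\le4\sup|\varphi|\sup|\ddot\varphi|$. Applied to $\varphi=\rho_i-r^-$, it gives

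$$A_i^2\le CR\,(A_{i-1}+A_i).$$

Hence $A_i\le\max\{A_{i-1},2CR\}$, and by induction $A_i\le\max\{A_0,2CR\}$. Together with (10) and the bound on the speeds, this proves (P2).

By (4) and (9), $\int_0^tQ\le C\int_0^tH$. Lemma 1 then gives (P3). The constants $B$ and $\delta$, and hence $m_0$ and $\eta$, do not depend on $\varepsilon$.

*Part (a).* Suppose that $e_j$ has constant sign, with $|e_j|\ge m_0/2$, on an interval of length $\eta$ before $\sigma$. Let $\varphi\ge0$ be a translate of a fixed smooth function of integral one, supported inside that interval. By (4),

$$\frac{m_0}2\le\Big|\int e_j\varphi\Big|=\Big|\int\xi_j\,(\ddot\varphi-k_d\dot\varphi+k_p\varphi)\Big|\le C\varepsilon,$$

with $C$ independent of $\varepsilon$. This is impossible for small $\varepsilon$, so (P4) holds.

*Part (b).* We verify (P5) with constants independent of $R$. Shift $t_1$ to $0$. Let $\phi_k$ be the difference between the two positions of vehicle $j+k$, divided by $X$. Let $\phi_*$ be the step response of $1/(s^2+k_ds+k_p)$, and let $\mathcal T$ be the stable filter $(k_ds+k_p)/(s^2+k_ds+k_p)$.

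The normalised difference of $e_j$ is $1$, and that of $e_{j+k}$ is $-\ddot\phi_{k-1}$ for $k\ge1$. Substitute these in (4), and use $s_i+r(v_i)=s_{i-1}-\xi_i$. We obtain

$$\phi_0+\tilde h_0\dot\phi_0=\phi_*,\qquad \phi_k+\tilde h_k\dot\phi_k=\mathcal T\phi_{k-1},$$

with zero initial data. Here $\tilde h_k(t)>0$ is the mean of $r'$ between the two speeds, so $|\tilde h_k-h|\le\delta_h$.

Let $\phi_k^0$ solve the same equations with $\tilde h_k$ replaced by $h$. It is $C^1$, also when $h=0$, and its Laplace transform is

$$\frac{\Gamma(s)^k}{s(1+hs)(s^2+k_ds+k_p)},\qquad \Gamma(s)=\frac{\mathcal T(s)}{1+hs}.$$

By (6) with $\tau=0$, there is an $s_*$ with $\operatorname{Re}s_*>0$ and $|\Gamma(s_*)|>1$. The transforms at $s_*$ are unbounded in $k$. So the bound $|\phi^0_k(t)|\le5t^2$ cannot hold for all $k$ and $t$. Fix $K$ and $T>0$ with $|\phi_K^0(T)|>5T^2$.

The errors $q_k=\phi_k-\phi_k^0$, with $q_{-1}=0$, satisfy

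$$q_k+\tilde h_k\dot q_k=\mathcal Tq_{k-1}-(\tilde h_k-h)\dot\phi_k^0,\qquad q_k(0)=0.$$

Since $\tilde h_k>0$, $|q_k|$ cannot exceed the supremum of the modulus of the right-hand side. Hence, on $[0,T]$,

$$\sup|q_k|\le C\sup|q_{k-1}|+\delta_h\sup|\dot\phi_k^0|,$$

where $C$ is the $\mathcal L_1$ norm of the impulse response of $\mathcal T$. Choose $\delta_h$, depending only on $h,k_p,k_d$, so that $\sup|q_K|\le T^2$. Then $|\phi_K(T)|>4T^2$. As $\phi_K(0)=\dot\phi_K(0)=0$, this forces $\sup_{[0,T]}|\ddot\phi_K|>8$, which is (P5).

If the slope condition holds on $\mathbb R$, then $P_\infty(R,\infty)=0$ for every positive integer $R$. This is the last assertion. ■

### F. Proof of Theorem 5

Here $v^+<v^-$, and $r$ is convex and not affine on $[v^+,v^-]$. Put $\Delta=v^--v^+$ and $\bar h=(r^--r^+)/\Delta$. Then $r'(v^+)<\bar h<r'(v^-)$.

*Step 1: barriers.* Let $\ell_0^-$ and $\ell_0^+$ be the affine functions of time that agree with $s_0$ before and after the manoeuvre. Define

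$$\ell_i^\pm=\ell_0^\pm-ir^\pm,\qquad \Lambda_i=\min\{\ell_i^-,\ell_i^+\},\qquad \chi_i=\frac{\ell_i^--\ell_i^+}{\Delta},\qquad \psi_i=e^{-\kappa|\chi_i|},$$

where $\kappa\in(0,\nu)$ will be small. Note that $\dot\chi_i=1$ and $\chi_{i-1}=\chi_i+\bar h$. With $\beta=\kappa/\Delta$ and $A\ge1/\beta$, set

$$U_i^\pm=\ell_i^\pm+Ae^{\mp\kappa\chi_i},\qquad U_i^0=-\frac1\beta\log\big(e^{-\beta\ell_i^-}+e^{-\beta\ell_i^+}\big)=\Lambda_i-\frac1\beta\log(1+\psi_i).$$

For a sequence of trajectories $U$, let $\mathcal R_i[U]=U_i+r(\dot U_i)-U_{i-1}$. The actual positions satisfy $\mathcal R_i[s]=-\xi_i$. Convexity gives

$$\mathcal R_i[U^-]\ge Ae^{\kappa\chi_i}\big(\kappa r'(v^-)+1-e^{\kappa\bar h}\big),$$

$$\mathcal R_i[U^+]\ge Ae^{-\kappa\chi_i}\big(1-e^{-\kappa\bar h}-\kappa r'(v^+)\big).$$

Both brackets are positive for small $\kappa$.

For $U^0$, put $p=1/(1+e^{\kappa\chi_i})$, so that $\dot U_i^0=pv^-+(1-p)v^+$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives, for small $\kappa$,

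$$U^0_{i-1}-U^0_i=-\frac1\beta\log\big(pe^{-\beta r^-}+(1-p)e^{-\beta r^+}\big)\ge pr^-+(1-p)r^+-\beta(r^--r^+)^2p(1-p).$$

The function $pr^-+(1-p)r^+-r(pv^-+(1-p)v^+)$ is concave in $p$, vanishes at $0$ and $1$, and is positive at $1/2$. It is therefore at least $cp(1-p)$, with $c$ independent of $\kappa$. Also $p(1-p)\ge\psi_i/4$. Thus, for each small $\kappa$, there is a $c_0\in(0,1]$ with

$$\mathcal R_i[U^\pm]\ge c_0\psi_i,\qquad \mathcal R_i[U^0]\le-c_0\psi_i. \tag{18}$$

The function $s_0-\Lambda_0$ has compact support, and $\Lambda_0-U_0^0\to\infty$ locally uniformly as $\kappa\to0$. We can therefore fix $\kappa$ small, and then $A$ large, so that

$$U_i^0\le s_i\le\min\{U_i^-,U_i^+\} \tag{19}$$

holds for $i=0$ at all times.

At time $0$, (19) holds for every $i$. Indeed, $s_i(0)=\ell_i^-(0)$, so only $\Delta\chi_i(0)\le Ae^{-\kappa\chi_i(0)}$ needs checking. This holds for $i=0$, and $\chi_i(0)$ decreases with $i$.

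*Step 2: induction along the platoon.* Let $\theta\le1$. Suppose that at every time in $[0,T]$, the values held on links $1,\dots,N$ are at most $\theta$ old. We show that if $\theta$ is small, independently of $N$ and $T$, then (19) and

$$|\xi_i|+|\dot\xi_i|+|\ddot\xi_i|\le\min\{c_0,\varepsilon\}\,\psi_i \tag{20}$$

hold on $[0,T]$ for $1\le i\le N$.

Assume this for the followers $i\le n$, where $0\le n<N$. By (19), $|s_i-\Lambda_i|\le A\psi_i$. The functions $\Lambda_{i-1}-\Lambda_i-r(\dot\Lambda_i)$ and $\dot\Lambda_{i-1}-\dot\Lambda_i$ are bounded, and they vanish unless $-\bar h\le\chi_i\le0$. Also $\psi_{i-1}\le C\psi_i$.

The identity $r(v_i)=s_{i-1}-s_i-\xi_i$ therefore gives $|v_i-\dot\Lambda_i|\le C\psi_i$. Then (4) gives $|z_i|\le C\psi_i$, and (10) bounds $a_i$, $\dot z_i$ and $\dot a_i$ in turn. For the leader, such bounds hold by compact support. Thus

$$|v_i-\dot\Lambda_i|+|a_i|+|\dot a_i|\le B_1\psi_i,\qquad 0\le i\le n, \tag{21}$$

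where $B_1$ does not depend on $n$, $T$, $\theta$ or $\varepsilon$.

It follows that $|e_{n+1}|\le C\theta\psi_{n+1}$. Since $\kappa<\nu$, (9) and (4) give (20) for $i=n+1$ when $\theta$ is small.

For this index, $\dot s_i=V(s_{i-1}-s_i-\xi_i)$. By (18), (20), and (19) for $i-1$,

$$\dot U_i^\pm\ge V(s_{i-1}-U_i^\pm-\xi_i),\qquad \dot U_i^0\le V(s_{i-1}-U_i^0-\xi_i).$$

The comparison principle for scalar differential equations gives (19), which completes the induction. In particular, the first $N$ followers stay in the envelope on $[0,T]$, with $R_0=\Delta+B_1+1$.

*Step 3: times after $T$.* Take $T\ge T_0$ with $\chi_N(T)>0$, and put $\iota=\psi_N(T)$. By (4), (20) and (21), the quantities $v_i-v^+$, $a_i$, $\xi_i$, $\dot\xi_i$ and $e_i$ have modulus at most $C\iota$ at time $T$, for $1\le i\le N$. Let

$$Z_i=\sup_{t\ge T}\big(|v_i-v^+|+|a_i|+|\xi_i|\big),\qquad Z_0=0.$$

Whatever the later deliveries, $|e_i|\le2Z_{i-1}+C\iota$ for $t\ge T$. Stability of the second equation in (4) gives $|\xi_i|+|\dot\xi_i|\le C(Z_{i-1}+\iota)$. The scalar equation $r'(v_i)\dot v_i=v_{i-1}-v_i-\dot\xi_i$ then gives $Z_i\le C(Z_{i-1}+\iota)$.

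Hence $Z_i\le C^N\iota$ for $i\le N$. Since $\iota\le Ce^{-\kappa(T-N\bar h)}$, we can choose $T=C_3N$, with $C_3$ independent of $N$, so that $Z_i\le\min\{1,\varepsilon\}$. The first $N$ followers then stay in the envelope for all times.

*Step 4: the probability.* Cover $[0,T]$ by consecutive intervals of length $\theta/2$. The hypothesis of Step 2 holds if each of the $N$ links has a delivery in each interval. In all three network models, this fails with probability at most

$$N(2T/\theta+1)\,e^{-\mu\theta/2}\le CN^2e^{-c\alpha\lambda}.\qquad ■$$

## References

[1] A. I. Maass, F. J. Vargas, A. A. Peters, and J. I. Yuz, "Stochastic $\mathcal L_p$ string stability analysis in predecessor-following platoons under packet losses," arXiv:2403.11043, 2024.

[2] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[3] J. Ploeg, N. van de Wouw, and H. Nijmeijer, "$\mathcal L_p$ string stability of cascaded systems: Application to vehicle platooning," *IEEE Trans. Control Syst. Technol.*, vol. 22, 2014.

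[4] M. Tabbara and D. Nešić, "Input–output stability of networked control systems with stochastic protocols and channels," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[5] F. Acciani, P. Frasca, G. Heijenk, and A. Stoorvogel, "Stochastic string stability of vehicle platoons via cooperative adaptive cruise control with lossy communication," arXiv:1905.04779, 2019.

[6] F. J. Vargas, M. A. Gordon, A. A. Peters, and A. I. Maass, "On stochastic string stability with applications to platooning over additive noise channels," arXiv:2403.05718, 2024.

[7] F. Aguilera, V. Jaque, A. A. Peters, and A. I. Maass, "Expected string stability of human-led vehicle platoons under stochastic communication delays," arXiv:2606.06406, 2026.

[8] P. Wijnbergen, M. Jeeninga, and B. Besselink, "Nonlinear spacing policies for vehicle platoons: A geometric approach to decentralized control," *Syst. Control Lett.*, vol. 153, 2021.

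[9] I. Karafyllis, D. Theodosis, and M. Papageorgiou, "Nonlinear adaptive cruise control of vehicular platoons," arXiv:2007.07054, 2020.

[10] D. Theodosis, A. Samii, and N. Bekiaris-Liberis, "A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees," arXiv:2607.24228, 2026.

[11] P. S. Trakas, C. P. Bechlioulis, and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964, 2026.

[12] J. Monteil, M. Bouroche, and D. J. Leith, "$\mathcal L_2$ and $\mathcal L_\infty$ stability analysis of heterogeneous traffic with application to parameter optimisation for the control of automated vehicles," arXiv:1609.07382, 2016.

[13] M. J. Lighthill and G. B. Whitham, "On kinematic waves II. A theory of traffic flow on long crowded roads," *Proc. R. Soc. Lond. A*, vol. 229, 1955.

[14] G. F. Newell, "Nonlinear effects in the dynamics of car following," *Oper. Res.*, vol. 9, 1961.

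[15] E. Hopf, "Generalized solutions of non-linear equations of first order," *J. Math. Mech.*, vol. 14, 1965.

[16] C. M. Dafermos, "The second law of thermodynamics and stability," *Arch. Ration. Mech. Anal.*, vol. 70, 1979.

[17] A. Matsumura and K. Nishihara, "Asymptotics toward the rarefaction waves of the solutions of a one-dimensional model system for compressible viscous gas," *Japan J. Appl. Math.*, vol. 3, 1986.

[18] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[19] E. Lefeber, J. Ploeg, and H. Nijmeijer, "Cooperative adaptive cruise control of heterogeneous vehicle platoons," *IFAC-PapersOnLine*, vol. 53, 2020.

[20] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
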